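\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{hyp}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\VT}{\mathcal{V}_T}
\newcommand{\scale}{\overline{\sigma}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\expp}[1]{\mathrm{e}^{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the off-the-grid prediction bound\\
for translated features}
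\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear combination of $s$ translated features is observed in Gaussian
noise, and is estimated by $\ell_1$-penalized least squares over both the
coefficients and the locations. Butucea, Delmas, Dutfoy and Hardy bounded
the prediction error of this estimator, and its error on the $\ell_1$-norm
of the coefficients, when the locations are separated at the scale of the
features. We give a short and self-contained proof of their theorem.

The idea is to put the noise inside the certificate function. Both bounds
then follow from the Cauchy--Schwarz inequality, and one never has to locate
the estimated features. The constants in the two error bounds become
universal, and the required separation is divided by four.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62G05; secondary 62G08.

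\noindent\textbf{Keywords:} certificate, continuous dictionary, off-the-grid
methods, prediction error.

\section{Introduction}

A spectrum made of peaks, or an image of blurred point sources, is a
superposition of shifted copies of one shape. If the shifts were known,
removing the noise from such a signal would be a linear regression problem.
The main theorem of Butucea, Delmas, Dutfoy and Hardy
\cite[Theorem~3.5]{BDDH} shows that unknown shifts cost only a logarithmic
factor, provided that they are well separated. It is also the basis of two of
the three tests studied in that paper. Our purpose is to prove this theorem
by a direct and elementary argument.

\subsection{Model}\label{sec:model}

Let $\Theta$ be the line $\R$ or the torus $\R/\Z$, with its Euclidean
distance $|\theta-\theta'|$. The observation belongs to a real Hilbert space
$L^2(\lambda_T)$, whose scalar product and norm we denote by
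$\ip{\cdot}{\cdot}$ and $\norm{\cdot}$. The integer $T$ indexes the quality of
the observation. Given a shape $h$ and a scale $\sigma_T>0$, the normalized
features are:
\[
\phi_T(\theta)=\frac{h(\theta-\cdot,\sigma_T)}{\norm{h(\theta-\cdot,\sigma_T)}},
\qquad \theta\in\Theta.
\]
For vectors $\beta=(\beta_k)$ and $\vartheta=(\theta_k)$ of the same length,
we write $\beta\Phi_T(\vartheta)=\sum_k\beta_k\phi_T(\theta_k)$.

The locations lie in a compact interval $\Theta_T$ of $\Theta$, possibly the
whole torus, of length $|\Theta_T|$. The Euclidean distance is understood to
be the distance along $\Theta_T$, that is, $\Theta_T$ contains a shortest path
between any two of its points. This convention is implicit in the comparison
of metrics \cite[Eq.~(21)]{BDDH}. It matters only for proper arcs of the torus
longer than $1/2$, see Remark~\ref{rem:arc}.

One observes:
\begin{equation}\label{eq:model}
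y=\beta^\star\Phi_T(\vartheta^\star)+w_T ,
\end{equation}
where the number $s\geq1$, the non-zero coefficients
$\beta^\star=(\beta^\star_1,\ldots,\beta^\star_s)$ and the distinct locations
$\vartheta^\star=(\theta^\star_1,\ldots,\theta^\star_s)\in\Theta_T^s$ are
unknown. The noise $w_T$ is a random element of $L^2(\lambda_T)$.

\begin{hyp}[Noise]\label{hyp:noise}
There are $\scale>0$ and $\Delta_T>0$ such that, for every
$q\in L^2(\lambda_T)$, the variable $\ip{q}{w_T}$ is centered Gaussian with
variance at most $\scale^2\Delta_T\norm{q}^2$.
\end{hyp}

Given an integer $K\geq s$ and a tuning parameter $\kappa>0$, the estimator
is any solution of:
\begin{equation}\label{eq:estimator}
(\hat\beta,\hat\vartheta)\in
\operatorname*{argmin}_{\beta\in\R^K,\ \vartheta\in\Theta_T^K}\
\frac12\norm{y-\beta\Phi_T(\vartheta)}^2+\kappa\norm{\beta}_{\ell_1}.
\end{equation}

\subsection{Previous work}

Problem \eqref{eq:estimator} is the BLasso of \cite{DG}, restricted to
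measures with at most $K$ atoms. For complex exponentials, a prediction bound
of order $\sqrt s\,\kappa$ was proved by Tang, Bhaskar and Recht \cite{TBR},
using tools from \cite{CFG13}. They expand the error around each true location
and are led to four quantities: the estimated mass far from the true locations,
and local moments of orders $0$, $1$ and $2$. These are bounded in terms of one
another by means of two kinds of certificates, one with prescribed values and
one with prescribed derivatives. This scheme was carried further in \cite{BDS},
and extended to general one-dimensional dictionaries in \cite{BDDH22}. The
proof of \cite[Theorem~3.5]{BDDH} consists in indicating how to adapt
Theorem~2.1 and Propositions~7.4 and~7.5 of \cite{BDDH22}. We know of no other
proof.

Our ingredients have the following origins. Bounding a regularized estimator
through a subgradient of the penalty at the signal is the method of
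\cite{BO}. The closest statement to our reduction is that of Oymak and Hassibi
\cite[Lemma~4.2]{OH}: for a convex penalty, the denoising error is at most the
distance from the noise to the scaled subdifferential. Our certificate can be
read as a bound on that distance. For discrete total variation, Ortelli and
van de Geer \cite{OvdG} use, in a similar spirit, interpolating vectors that
leave room for the noise.

Interpolation by a kernel and its derivative, checked by concavity near the
locations and by size elsewhere, is due to Cand\`es and Fernandez-Granda
\cite{CFG14}, and its Riemannian form to \cite{PKP}. The signs minus a given
function are interpolated in \cite[Section~5]{BFG} to handle sparse
corruptions. Certificates depending on the noise also appear in
\cite{DP,LT}; there they are attached to the estimated locations and require a
large signal-to-noise ratio. Finally, our Gaussian tail bound has the same
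form as \cite[Lemma~A.1]{BDDH22}, and its proof is Rice's method \cite{AW}
averaged over the level. None of the results just mentioned is used in the
proofs.

\subsection{Description of the results}

We prove both conclusions of \cite[Theorem~3.5]{BDDH}, under the same
numerical conditions on the kernel and with a probability bound of the same
form. The main step is the following. If $z\in L^2(\lambda_T)$ has small
correlations with the features and their first two derivatives, then adding a
vector of norm $O(\sqrt s)$ turns $z$ into a certificate for the true signal.
The norm of $z$ itself may be arbitrarily large. Taking $z=0$ and
$z=2w_T/\kappa$ gives the theorem in a few lines.

Including $z$ costs one extra term in the usual construction of a certificate.
In exchange, the expansion of the error, the four quantities above and the
certificate with prescribed derivatives all disappear. Moreover, the remaining
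certificate only has to be bounded by $1$; no rate of decay away from the
locations is needed. The longer argument of \cite{TBR,BDDH22} also gives
localization estimates. These are not part of the theorem, and we do not
consider them.

\subsection{Roadmap of the paper}

Section~\ref{sec:main} recalls the assumptions, states two lemmas and deduces
the theorem from them. The lemmas are proved in Section~\ref{sec:proofs}.

\section{Assumptions and prediction bounds}\label{sec:main}

The definitions and assumptions of Sections~\ref{sec:reg}--\ref{sec:hyp} are
those of \cite[Section~3]{BDDH}.

\subsection{Regularity of the features}\label{sec:reg}

The map $\phi_T:\Theta\to L^2(\lambda_T)$ is taken to be of class $\cC^3$, with
$g_T=\norm{\partial_\theta\phi_T}^2>0$. This is the form in which the
regularity assumptions enter \cite[Section~3.2.2]{BDDH}. The covariant
derivatives of a function $f$ on $\Theta$ are $f^{[0]}=f$ and
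$f^{[i+1]}=g_T^{-1/2}\,\partial_\theta f^{[i]}$. In other words, they are the
ordinary derivatives with respect to the arc length $t$, defined by
$\rd t=\sqrt{g_T}\,\rd\theta$. Since $\norm{\phi_T}=1$, the vectors
$\phi_T(\theta)$ and $\phi_T^{[1]}(\theta)$ are orthonormal.

\subsection{The kernel and its approximation}

The kernel and its derivatives are given by:
\[
\cK_T^{[i,j]}(\theta,\theta')=\ip{\phi_T^{[i]}(\theta)}{\phi_T^{[j]}(\theta')}.
\]
They are compared with an even function $F$ of class $\cC^6$ on $\R$ such that
$F(0)=1$ and $g_\infty=-F''(0)>0$. We set $F_i=g_\infty^{-i/2}F^{(i)}$, and:
\[
L_i=\sup_\R|F_i|\quad\text{for } 0\leq i\leq4,
\qquad L_6=|F_6(0)|.
\]
The approximation error $\VT$ is the smallest number such that, for all
$\theta,\theta'\in\Theta_T$ and $i,j\in\{0,1,2\}$:
\begin{equation}\label{eq:V}
\Big|\cK_T^{[i,j]}(\theta,\theta')
-(-1)^jF_{i+j}\Big(\frac{\theta-\theta'}{\sigma_T}\Big)\Big|\leq\VT,
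\qquad
\big|\cK_T^{[3,3]}(\theta,\theta)+F_6(0)\big|\leq\VT.
\end{equation}
On the torus, $\theta-\theta'$ is taken in $[-1/2,1/2]$. For odd $i+j$ only
$|F_{i+j}|$ will be used, so sign conventions play no role.

The size of $F$ away from $0$ and its concavity near $0$ are measured by:
\[
\varepsilon(r)=1-\sup_{x\geq r}|F(x)|,
\qquad
\nu(r)=-\sup_{0\leq x\leq r}F_2(x).
\]
For $u>0$, let $\delta(u,s)$ be the infimum of the $\delta>0$ such that all
real numbers $x_1,\ldots,x_s$ at mutual distances greater than $\delta$ satisfy:
\begin{equation}\label{eq:delta}
\sum_{\ell\neq k}|F_i(x_k-x_\ell)|\leq u
\qquad\text{for } 1\leq k\leq s \text{ and } 0\leq i\leq3.
\end{equation}
Finally, let:
\begin{align*}
H^{(1)}_\infty(r)&=\frac12\wedge L_2\wedge L_3\wedge L_4\wedge L_6\wedge
\frac{\nu(2r)}{10}\wedge\frac{\varepsilon(r/2)}{10},\\
H^{(2)}_\infty(r)&=\frac16\wedge\frac{8\,\varepsilon(r/2)}{10(5+2L_1)}\wedge
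\frac{8\,\nu(2r)}{9(2L_2+2L_3+4)}.
\end{align*}

\subsection{Main assumption}\label{sec:hyp}

The following is \cite[Assumption~3.4]{BDDH} for the true locations.

\begin{hyp}\label{hyp:main}
Let $\eta\in(0,1)$ and $0<r<1/\sqrt{2g_\infty L_2}$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Regularity.} The map $\phi_T$ is of class $\cC^3$ and $g_T>0$.
\item \textbf{The function $F$.} The constants $L_i$ are finite,
$\varepsilon(r/2)>0$ and $\nu(2r)>0$.
\item\label{it:prox} \textbf{Proximity.} We have
$1/2\leq\sigma_T\sqrt{g_T/g_\infty}\leq2$ on $\Theta_T$, and:
\[
\VT\leq H^{(1)}_\infty(r),\qquad (s-1)\VT\leq(1-\eta)H^{(2)}_\infty(r).
\]
\item\label{it:sep} \textbf{Separation.} The number
$\delta_s=\delta(\eta H^{(2)}_\infty(r),s)$ is finite and, for $k\neq\ell$:
\[
|\theta^\star_k-\theta^\star_\ell|>4\sigma_T\max\big(rg_\infty^{-1/2},\,2\delta_s\big).
\]
\end{enumerate}
\end{hyp}

From now on we write $H=H^{(2)}_\infty(r)$, $\varepsilon=\varepsilon(r/2)$ and
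$\nu=\nu(2r)$. Then $0<H\leq1/6$ and $\VT\leq1/2$. Since
$\frac1{10}+\frac8{10}\leq1$ and $\frac1{10}+\frac89\leq1$, we also have:
\begin{equation}\label{eq:budget}
\VT+H(5+2L_1)\leq\varepsilon,
\qquad
\VT+H(4+2L_2+2L_3)\leq\nu.
\end{equation}

\subsection{A certificate containing the noise}

We measure the correlation of $z\in L^2(\lambda_T)$ with the dictionary by the
seminorm:
\[
N(z)=\max_{0\leq i\leq2}\ \sup_{\theta\in\Theta_T}
\big|\ip{\phi_T^{[i]}(\theta)}{z}\big|.
\]

\begin{lem}[Certificate]\label{lem:cert}
Suppose that Assumption~\ref{hyp:main} holds. Let $v\in\{-1,1\}^s$, and let
$z\in L^2(\lambda_T)$ satisfy $N(z)\leq H/3$. Then there is
$p\in L^2(\lambda_T)$ with $\norm{p}^2\leq3s/2$ such that the function
$f(\theta)=\ip{\phi_T(\theta)}{z+p}$ satisfies:
\[
f(\theta^\star_k)=v_k\quad\text{for } 1\leq k\leq s,
\qquad\text{and}\qquad
|f|\leq1\quad\text{on }\Theta_T.
\]
\end{lem}

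\begin{lem}[Size of the noise]\label{lem:noise}
Suppose that Assumptions~\ref{hyp:noise} and~\ref{hyp:main} hold, and let
$M=\sqrt{1+L_4+L_6}$. For every $\tau>1$:
\[
\P\Big(N(w_T)>4M\scale\sqrt{\Delta_T\log\tau}\Big)
\leq\frac3{\tau^2}+\frac{3\sqrt{g_\infty}\,|\Theta_T|}{\sigma_T\,\tau\sqrt{\log\tau}}.
\]
\end{lem}

The proofs are given in Sections~\ref{sec:proof-cert}
and~\ref{sec:proof-noise}.

\subsection{Prediction error bound}

We can now prove \cite[Theorem~3.5]{BDDH}, with the constants:
\[
\cC_0=\sqrt6,\qquad \cC_1=24M/H,\qquad
\cC_2=3(1+\sqrt{g_\infty}),\qquad \cC_3=3,
\]
which depend at most on $F$ and $r$.

\begin{theorem}\label{th:main}
Consider the model \eqref{eq:model} with $1\leq s\leq K$, under
Assumptions~\ref{hyp:noise} and~\ref{hyp:main}. Let $\tau>1$ and
$\kappa\geq\cC_1\scale\sqrt{\Delta_T\log\tau}$. With probability larger than
\[
1-\cC_2\left(\frac{|\Theta_T|}{\sigma_T\,\tau\sqrt{\log\tau}}\vee\frac1\tau\right),
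\]
every solution of \eqref{eq:estimator} satisfies both:
\[
\norm{\hat\beta\Phi_T(\hat\vartheta)-\beta^\star\Phi_T(\vartheta^\star)}
\leq\cC_0\sqrt s\,\kappa
\qquad\text{and}\qquad
\big|\norm{\hat\beta}_{\ell_1}-\norm{\beta^\star}_{\ell_1}\big|\leq\cC_3\,\kappa\, s.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:noise} and the choice of $\cC_1$, the event
$\{N(2w_T/\kappa)\leq H/3\}$ has the required probability. We work on this
event, and set:
\[
e=\hat\beta\Phi_T(\hat\vartheta)-\beta^\star\Phi_T(\vartheta^\star),
\qquad D=\norm{\hat\beta}_{\ell_1}-\norm{\beta^\star}_{\ell_1},
\qquad m=\sqrt{3s/2}.
\]
As $s\leq K$, the true parameters, completed by zero coefficients, are
admissible in \eqref{eq:estimator}. Hence
$\frac12\norm{w_T-e}^2+\kappa D\leq\frac12\norm{w_T}^2$, that is:
\begin{equation}\label{eq:basic}
\norm{e}^2/\kappa+2D\leq\ip{2w_T/\kappa}{e}.
\end{equation}
If $N(z)\leq H/3$, Lemma~\ref{lem:cert} with
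$v_k=\operatorname{sgn}(\beta^\star_k)$ provides $p$ and $f$ such that:
\[
\ip{z+p}{e}=\sum_{j=1}^K\hat\beta_jf(\hat\theta_j)
-\sum_{k=1}^s\beta^\star_kf(\theta^\star_k)\leq D,
\qquad\text{and so}\qquad
\ip{z}{e}\leq D+m\norm{e}.
\]
We apply the last inequality to $z=0$, and then to $z=2w_T/\kappa$ in
\eqref{eq:basic}. This gives:
\[
-m\norm{e}\leq D\leq m\norm{e}-\norm{e}^2/\kappa.
\]
Comparing the two ends yields $\norm{e}\leq2m\kappa=\sqrt{6s}\,\kappa$. It
follows that $|D|\leq m\norm{e}\leq3\kappa s$.
\end{proof}

\begin{remark}[A smaller separation]
Condition~\ref{it:sep} is used only at the start of
Section~\ref{sec:proof-cert}, through the inequality
$|\theta^\star_k-\theta^\star_\ell|>2\sigma_T\delta_s$. The theorem therefore
holds with this separation, which is at most a quarter of the one required in
\cite{BDDH}.
\end{remark}

\begin{remark}[Long arcs of the torus]\label{rem:arc}
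The examples on the torus in \cite{BDDH} all have $\Theta_T=\Theta$. For a
proper arc, we use the convention of Section~\ref{sec:model} only for points at
distance less than $r\sigma_T/2$. So the proof also covers every arc whose
complement has length at least $r\sigma_T/2$. If the complement is shorter, a
path between two close points may cross it. One should then require
Condition~\ref{it:prox} on the whole torus and apply the two lemmas there;
we make no claim for such arcs otherwise.
\end{remark}

\section{Technical proofs}\label{sec:proofs}

In this section we drop the index $T$ from $\phi_T$ and $\cK_T$, and write
$\theta_k$ for $\theta^\star_k$.

\subsection{Proof of Lemma~\ref{lem:cert}}\label{sec:proof-cert}

Let $I_k$ be the set of $\theta\in\Theta_T$ for which $\theta_k$ is a nearest
point among $\theta_1,\ldots,\theta_s$. These cells cover $\Theta_T$. By the
triangle inequality, if $\theta\in I_k$, then a shortest path from $\theta_k$
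to $\theta$ in $\Theta_T$ stays in $I_k$, and
$|\theta-\theta_\ell|\geq|\theta_k-\theta_\ell|/2>\sigma_T\delta_s$ for
$\ell\neq k$.

Thus \eqref{eq:delta} applies, with $u=\eta H$, to the $s$ points
$\theta/\sigma_T$ and $\theta_\ell/\sigma_T$, $\ell\neq k$. (On the torus,
represent each $\theta_\ell$ by a real number within $1/2$ of $\theta$. This
preserves the distances to $\theta$ and does not decrease the others.)
With \eqref{eq:V}, we obtain:
\begin{equation}\label{eq:cross}
\sum_{\ell\neq k}|\cK^{[i,j]}(\theta,\theta_\ell)|\leq\eta H+(s-1)\VT\leq H
\qquad\text{for }\theta\in I_k,\ i\leq2,\ j\leq1.
\end{equation}

\medskip\noindent\textbf{Interpolation.}
We look for $p$ of the form:
\[
p=\sum_{k=1}^s\big(a_k\phi(\theta_k)+b_k\phi^{[1]}(\theta_k)\big),
\]
with $(a,b)$ in the cube
$B=\{|a_k-v_k|\leq2H,\ |b_k|\leq2H\text{ for all }k\}$ of $\R^{2s}$. For each
$k$, we decompose $f=\ip{\phi}{z+p}$ as:
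\begin{equation}\label{eq:split}
f=a_k\cK^{[0,0]}(\cdot,\theta_k)+b_k\cK^{[0,1]}(\cdot,\theta_k)+R_k,
\end{equation}
where $R_k$ collects $\ip{\phi}{z}$ and the terms of index $\ell\neq k$. By
\eqref{eq:cross} and $H\leq1/6$, we have for all $(a,b)\in B$:
\begin{equation}\label{eq:R}
|R_k^{[i]}|\leq H/3+(1+2H)H+2H\cdot H\leq2H
\qquad\text{on } I_k,\text{ for } i\leq2.
\end{equation}
Hence the affine map
\[
(a,b)\longmapsto\big(v_k-R_k(\theta_k),\,-R_k^{[1]}(\theta_k)\big)_{1\leq k\leq s}
\]
sends $B$ into itself. By \eqref{eq:cross}, it is a contraction for the maximum
norm, with constant $2H\leq1/3$. Let $(a,b)$ be its fixed point. Since
$\phi(\theta_k)$ and $\phi^{[1]}(\theta_k)$ are orthonormal, \eqref{eq:split}
gives:
\begin{equation}\label{eq:interp}
f(\theta_k)=a_k+R_k(\theta_k)=v_k,
\qquad
f^{[1]}(\theta_k)=b_k+R_k^{[1]}(\theta_k)=0.
\end{equation}
As $|a_k|\leq4/3$, $|b_k|\leq1/3$ and $N(z)\leq1/18$, we deduce that:
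\[
\norm{p}^2=\sum_{k=1}^s\Big(a_k\big(v_k-\ip{\phi(\theta_k)}{z}\big)
-b_k\ip{\phi^{[1]}(\theta_k)}{z}\Big)
\leq s\Big(\frac43\cdot\frac{19}{18}+\frac13\cdot\frac1{18}\Big)\leq\frac{3s}2.
\]

\medskip\noindent\textbf{The bound $|f|\leq1$.}
Let $\theta\in I_k$ and $x=|\theta-\theta_k|/\sigma_T$. For $i\in\{0,2\}$, we
get from \eqref{eq:V}, \eqref{eq:split}, \eqref{eq:R} and $(a,b)\in B$ that:
\[
|v_kf^{[i]}(\theta)-F_i(x)|
\leq\VT+2H\big(|\cK^{[i,0]}(\theta,\theta_k)|+|\cK^{[i,1]}(\theta,\theta_k)|+1\big).
\]
Here $|\cK^{[0,0]}|\leq1$, and $|\cK^{[i,j]}|\leq L_{i+j}+1/2$ by \eqref{eq:V}.
So \eqref{eq:budget} yields, throughout $I_k$:
\begin{equation}\label{eq:close}
|v_kf(\theta)-F(x)|\leq\varepsilon,
\qquad
|v_kf^{[2]}(\theta)-F_2(x)|\leq\nu.
\end{equation}
If $x\geq r/2$, then $|F(x)|\leq1-\varepsilon$, and thus $|f(\theta)|\leq1$.

If $x<r/2$, then $F(x)\geq1-g_\infty L_2x^2/2\geq0$, and thus
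$v_kf(\theta)\geq-\varepsilon\geq-1$. Moreover $F_2\leq-\nu$ on $[0,x]$. By
\eqref{eq:close}, $v_kf$ is therefore a concave function of the arc length
along a shortest path from $\theta_k$ to $\theta$. By \eqref{eq:interp}, it
starts from the value $1$ with slope $0$. Hence $v_kf(\theta)\leq1$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}\label{sec:proof-noise}

We have $\norm{\phi}=\norm{\phi^{[1]}}=1$, while \eqref{eq:V} gives
$\norm{\phi^{[2]}}^2\leq L_4+1/2$ and $\norm{\phi^{[3]}}^2\leq L_6+1/2$ on
$\Theta_T$. All four norms are thus at most $M$. Parametrize $\Theta_T$ by the
arc length $t\in[0,\Lambda]$. By Condition~\ref{it:prox}, we have
$\Lambda\leq2\sqrt{g_\infty}\,|\Theta_T|/\sigma_T$. Fix $i\in\{0,1,2\}$ and
set:
\[
X(t)=\frac{\ip{\phi^{[i]}(\theta(t))}{w_T}}{M\scale\sqrt{\Delta_T}}.
\]
The paths of $X$ are of class $\cC^1$, and $X'$ is given by the same formula
with $i+1$ in place of $i$. So $X(t)$ and $X'(t)$ are centered Gaussian with
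variance at most $1$. In particular, $\P(|X(t)|>u)\leq\expp{-u^2/2}$ for $u>0$.

If $|X(0)|\leq u$ and $\sup|X|>2u$, then $|X|$ travels from $u$ to $2u$, so
that $\int_0^\Lambda|X'|\,\ind_{\{|X|>u\}}\,\rd t\geq u$. The Markov and
Cauchy--Schwarz inequalities give:
\[
\P\big(\sup|X|>2u\big)
\leq\expp{-u^2/2}+\frac1u\int_0^\Lambda
\E\big[|X'(t)|\,\ind_{\{|X(t)|>u\}}\big]\,\rd t
\leq\expp{-u^2/2}+\frac\Lambda u\,\expp{-u^2/4}.
\]
It remains to take $u=2\sqrt{\log\tau}$ and to sum over the three values of
$i$. \qed

\end{document}
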